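# Convex Methods for Regularization in Learning Theory: the Worst Case Qualification is the Number of Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how many convex optimization problems must be solved to learn a smooth regression function at the optimal rate, in the worst case over bounded kernels. We consider algorithms that see the outputs, but access the inputs only through a fixed number $t$ of convex programs in a function and its values at the inputs. Losses and penalties are arbitrary, each program may depend on the earlier solutions, and the solutions may be combined in any way. For the linear kernel on the unit ball of $\ell^2$, we prove that every such algorithm has worst case excess error at least $n^{-2t/(2t+1)}$, up to a logarithmic factor, whatever the exponent $r\ge 1/2$ in the source condition. Iterated Tikhonov regularization attains this rate when $r\ge t$, and exactly $\lceil r\rceil$ programs are necessary and sufficient for the minimax rate. Analogous results hold under a capacity condition and in the norm of the hypothesis space. The main tool is an inequality showing that a convex program reveals little more about a tall Gaussian matrix than two matrix-vector products.

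## 1. Introduction

In learning theory, to regularize usually means to minimize a convex loss plus a convex penalty. De Vito, Rosasco and Verri (2006) showed that the spectral filters used for ill-posed inverse problems provide a larger family of algorithms. These algorithms are distinguished by their *qualification*, the largest regularity of the target that they can exploit. Tikhonov regularization solves one convex problem and has qualification one. Iterating it $t$ times raises the qualification to $t$.

It is natural to ask whether this count is a feature of the square loss and the squared norm, or a law of convex regularization. One might hope to do better with another loss or penalty, by designing the second problem from the solution of the first, or by correcting the solutions in a nonlinear way.

In this paper we show that, in the worst case over bounded kernels, none of these devices raises the qualification. We allow an algorithm to solve $t$ problems of the form
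$$\min_{f\in\mathcal H}\ \Phi\big(f,\ f(x_1),\dots,f(x_n)\big).$$
Here $\Phi$ is any lower semicontinuous convex function, chosen with full knowledge of the outputs and of the previous solutions. The algorithm has no other access to the inputs, and its remaining computations are unrestricted. For fixed $t$ and the linear kernel on the unit ball of $\ell^2$, we prove that it cannot improve on the worst case rate of $t$ times iterated Tikhonov regularization by more than a logarithmic factor. Qualification thus has a meaning that does not refer to filters: it counts convex programs.

Upper bounds for spectral algorithms were sharpened by Bauer et al. (2007), and the minimax rates are known (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). The failure of a given filter to exploit additional regularity, called saturation, is classical in inverse problems (Engl et al., 1996). In learning it was discussed by Lo Gerfo et al. (2008), proved for Tikhonov regularization by Li et al. (2023), and extended to analytic filters by Li et al. (2027). Wu et al. (2025) compare ridge regression and gradient descent instance by instance. These lower bounds concern linear methods given by explicit formulas.

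Results on whole classes of penalties concern a single optimization problem. Celentano and Montanari (2022) and Tan et al. (2026) give limits for convex penalized least squares in high dimensional linear models. Dauber et al. (2020) show that no admissible distribution independent regularizer describes stochastic gradient descent.

Lower bounds for adaptive algorithms are available when each step computes a gradient or a matrix-vector product (Nemirovski and Yudin, 1983; Simchowitz et al., 2018; Celentano et al., 2020; Dereziński et al., 2026), or the proximal map of one summand of the objective (Woodworth and Srebro, 2016). From this literature we take the idea that a Gaussian matrix remains Gaussian away from the directions that have been queried. That argument does not apply directly here, because the directions in which a convex program probes the data depend on the unseen data. Our main technical result overcomes this difficulty. It uses the fact that Jacobians along a family of affine leaves are polynomials, which is familiar from optimal transport (Caffarelli et al., 2002).

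The paper is organized as follows. Section 2 recalls the learning problem. Section 3 defines the algorithms, gives examples and states the results. Section 4 explains the geometry behind them, and Section 5 contains the proofs. We close with some open questions.

## 2. Learning in Reproducing Kernel Hilbert Spaces

Let $K$ be a measurable kernel on $X$ with $K(x,x)\le1$ and with separable reproducing kernel Hilbert space $\mathcal H$. The norm of $\mathcal H$ is $\|\cdot\|$, and $K_x=K(\cdot,x)$. A training set $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n$ independent examples drawn from a distribution $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The covariance and sampling operators are
$$T=\int_X\langle\cdot,K_x\rangle K_x\,d\rho_X(x),\qquad S_{\mathbf x}f=(f(x_1),\dots,f(x_n)).$$

For $r\ge1/2$, $R>0$ and $0<\gamma\le1$, let $\mathcal M(r,R,\gamma)$ be the set of distributions such that
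$$f_\rho=T^{r-1/2}w\ \text{ with }\ w\perp\ker T,\ \|w\|\le R,\qquad \operatorname{tr}\big(T(T+\lambda)^{-1}\big)\le\lambda^{-\gamma}\ \text{ for all }\lambda>0. \tag{1}$$
The first requirement is the source condition of De Vito et al. (2006). The second is the usual capacity condition, and it always holds for $\gamma=1$.

We measure the error of $f\in\mathcal H$ by $\|T^a(f-f_\rho)\|^2$, where $0\le a\le1/2$ is fixed. For $a=1/2$ this is the excess expected error $\mathcal E(f)-\mathcal E(f_\rho)$, with $\mathcal E(f)=\int(y-f(x))^2d\rho$. For $a=0$ it is the squared distance in $\mathcal H$.

Our lower bound concerns the *linear kernel*: $X$ is the unit ball of $\ell^2$, $K(x,x')=\langle x,x'\rangle$ and $\mathcal H=\ell^2$. Every kernel as above is obtained from this one through the map $x\mapsto K_x$. By a Borel isomorphism it can also be regarded as a bounded measurable kernel on $[0,1]$.

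### 2.1 Rates and Qualification

For $\nu\ge0$ put
$$\varepsilon_n(\nu)=n^{-\frac{2\nu}{2\nu+1-2a+\gamma}}. \tag{2}$$
This rate improves as $\nu$ grows, and the minimax rate on $\mathcal M(r,R,\gamma)$ is $\varepsilon_n(r-\frac12+a)$. The known bounds for a filter of qualification $t$ give $\varepsilon_n(\min\{r-\frac12+a,\,t\})$.

The basic example is iterated Tikhonov regularization. Starting from $f_0=0$, it computes
$$f_l=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f-f_{l-1}\|^2,\qquad l=1,\dots,t. \tag{3}$$
In the population case, a component of $f_\rho$ with eigenvalue $\sigma$ is recovered with relative error $(\lambda/(\sigma+\lambda))^t$. The bias is therefore of order $\lambda^t$ even for the smoothest targets.

## 3. Convex Regularization Algorithms for Learning

We now describe a class of algorithms that retains only one feature of (3), namely that $t$ convex problems are solved.

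**Definition 1 ($t$-stage algorithm)** *A program is a proper, lower semicontinuous, convex function $\Phi:\mathcal H\times\mathbb R^n\to(-\infty,+\infty]$. Its answer is the pair $(f,S_{\mathbf x}f)$, where $f$ is the minimizer of least norm of $f\mapsto\Phi(f,S_{\mathbf x}f)$. A $t$-stage algorithm proceeds as follows.*

1. *It receives $\mathbf y$ and, possibly, an independent random seed.*
2. *For $l=1,\dots,t$, it chooses a program $\Phi_l$ as a function of all it has received so far, and receives the answer.*
3. *It returns $f_{\mathbf z}\in\mathcal H$, a function of all it has received.*

*The value of $\Phi_l$ is required to be jointly Borel in its arguments and in the history, and the output is required to be Borel. Each minimum must be finite and attained almost surely.*

All choices may depend on $n,r,R,\gamma$ and $a$. The answers are exact, and no continuity is required of the rules that process them.

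### 3.1 Some Examples

**Penalized empirical risk minimization.** A convex loss with a convex penalty or constraint is one program. This covers regularized least squares, support vector machines, logistic and quantile regression, and sparsity enhancing penalties. The examples may be weighted or subsampled.

**Iterative methods.** The program $\Phi(f,\mathbf v)=\frac12\|f\|^2-\sum_i\alpha_iv_i$ returns $\sum_i\alpha_iK_{x_i}$, together with the product of the kernel matrix and $\alpha$. Hence one step of Landweber iteration or of a semiiterative method is one program.

**Refitting.** Each round of the following procedures is one program: iterated Tikhonov regularization with a convex loss (Beugnot et al., 2021), Bregman iteration (Osher et al., 2005), boosting with a convex base learner, and iterative reweighting of a penalty or of the examples.

**Extrapolation and validation.** The final step may combine the $t$ solutions in any way. It may also select among them on held out examples, since an answer contains the values at all the inputs.

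Methods that read the kernel matrix freely, such as spectral cut-off, are not $t$-stage algorithms for a fixed $t$.

### 3.2 Finite Sample Lower and Upper Bounds

The following is our main result.

**Theorem 2 (Saturation)** *Let $K$ be the linear kernel. Fix an integer $t\ge1$, and $r\ge1/2$, $R>0$, $0<\gamma\le1$, $0\le a\le1/2$. There are $c>0$ and $n_0$, depending only on these parameters, with the following property. For every $n\ge n_0$ and every $t$-stage algorithm there is $\rho\in\mathcal M(r,R,\gamma)$ such that, with probability at least $1-1/n$,*
$$\|T^a(f_{\mathbf z}-f_\rho)\|^2\ \ge\ c\,(\log n)^{-2r/\gamma}\,\varepsilon_n(t). \tag{4}$$
*Moreover, $f_\rho$ is a linear combination of the first $t+1$ eigenfunctions of $T$.*

For $a=1/2$ and $\gamma=1$, inequality (4) reads
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\ge c\,(\log n)^{-2r}\,n^{-\frac{2t}{2t+1}}.$$
Up to logarithms, one program cannot beat $n^{-2/3}$ and two programs cannot beat $n^{-4/5}$, although the minimax exponent tends to $1$ as $r$ grows.

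The matching upper bound is known (see Blanchard and Mücke, 2018; Guo et al., 2017). We include a short proof in the form we need.

**Proposition 3 (Iterated Tikhonov)** *Let $K$ be any kernel as in Section 2, and let $\nu=\min\{r-\frac12+a,\,t\}$. Run (3) with $\lambda=n^{-1/(2\nu+1-2a+\gamma)}$. For all $\rho\in\mathcal M(r,R,\gamma)$ and $0<\eta<1$, with probability at least $1-\eta$,*
$$\|T^a(f_t-f_\rho)\|^2\le C(\eta,t,R)\,\varepsilon_n(\nu).$$

We say that a sequence of algorithms *attains* a rate $\varepsilon_n$ if
$$\lim_{\tau\to\infty}\limsup_{n\to\infty}\sup_{\rho\in\mathcal M(r,R,\gamma)}\mathrm P\big[\|T^a(f_{\mathbf z}-f_\rho)\|^2>\tau\varepsilon_n\big]=0.$$

**Corollary 4 (Number of Programs)** *For the linear kernel and a fixed $t\ge1$, the minimax rate on $\mathcal M(r,R,\gamma)$ is attained by $t$-stage algorithms if and only if $t\ge r-\frac12+a$. In particular, $\lceil r\rceil$ programs are necessary and sufficient for the expected error. For $r>1/2$, exactly $\lceil r-\frac12\rceil$ are needed for the error in $\mathcal H$.*

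The proofs are in Section 5. We add two comments on the scope of these results.

First, Theorem 2 is a worst case statement, and the distribution depends on $n$ and on the algorithm. In this respect it differs from the theorem of Li et al. (2023), which treats one algorithm but holds for individual distributions.

Second, the lower bound cannot hold for every kernel in a model with exact answers. If $K$ is strictly positive definite, the single function $\sum_i2^iK_{x_i}$ determines all the inputs. The theorem limits guarantees that are uniform over bounded kernels, such as those of De Vito et al. (2006) and Proposition 3.

## 4. Dual Variables, a Geometric Perspective

This section is informal and is not used in the proofs.

Let $\mathbf X$ be the matrix whose rows are the inputs. The solution $f$ of a differentiable program is characterized by an equation that involves $\mathbf X$ only through $\mathbf Xf$ and $\mathbf X^\top\alpha$, where $\alpha\in\mathbb R^n$ is the dual variable. For the square loss, $\alpha$ is proportional to the vector of residuals. A change of the inputs that preserves these two products leaves the answer unchanged.

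Suppose now that each example is generated from hidden factors $\zeta_i\in\mathbb R^{t+1}$ with unknown loadings. The dual variable meets the loadings only through $q=\sum_i\alpha_i\zeta_i$. After $t$ programs these vectors span a subspace $Q\subset\mathbb R^{t+1}$, which necessarily misses a direction.

For Tikhonov regularization with parameter $u$, in the population limit, $q$ is proportional to $\chi(-u)$ for a certain rational curve $\chi$. The smoothness of the target is encoded in the continuation of this curve to positive arguments: the loadings of a block of coordinates with small variance $\mu$ annihilate $\chi(\mu)$.

To fit the coordinates of large variance, an algorithm needs $\chi(0)$ to be close to $Q$. To exploit smoothness on a block of variance $\mu$, and so avoid fitting its noise, it also needs $\chi(\mu)$ to be close to $Q$. We use blocks of variances $\lambda,2\lambda,\dots,t\lambda$. No $t$-dimensional subspace approximates all of $\chi(0),\chi(\lambda),\dots,\chi(t\lambda)$ to better than order $\lambda^t$, and this is the bias of (3).

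## 5. Error Estimates and Proofs

We first reduce to smooth programs and bound what they reveal about a Gaussian matrix. We then construct the factor model and derive the lower bound. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $P_U$ is the orthogonal projection onto $U$. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

### 5.1 Reduction to Smooth Programs

Assume that the inputs lie in a coordinate subspace $\mathbb R^d\subset\ell^2$. Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $x_i$, and write $\mathbf Xf=S_{\mathbf x}f$.

Call a program *smooth* if it is real valued with Lipschitz gradient, and $\Phi(f,\mathbf v)-\tau\|f\|^2$ is convex for some $\tau>0$. Its solution is unique and is characterized by
$$\partial_1\Phi(f,\mathbf Xf)+\mathbf X^\top\alpha=0,\qquad\alpha=\partial_2\Phi(f,\mathbf Xf). \tag{5}$$
The left side of the first equation is $2\tau$-strongly monotone in $f$, and it is Lipschitz in $\mathbf X$ on bounded sets. Hence $f$ and $\alpha$ are locally Lipschitz functions of $\mathbf X$.

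Call an algorithm *smooth* if it is deterministic and selects each program from a finite list of smooth programs. Extending its rules arbitrarily, we regard it as defined for all $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$.

**Lemma 5** *Fix a law for $(\mathbf X,\mathbf y)$ and a deterministic $t$-stage algorithm that is almost surely well defined under this law. There are smooth $t$-stage algorithms whose outputs converge to its output in probability.*

**Proof** We use the following fact. Let $F$ be a measurable map from a Polish probability space to a separable metric space, and let $\delta>0$. Then there is a Borel map $F'$ with finitely many values, all in the range of $F$, which is locally constant and within $\delta$ of $F$ at every point of a set of probability at least $1-\delta$. To construct it, partition the range into countably many Borel sets of diameter less than $\delta$ and keep finitely many of them. Approximate their preimages from inside by compact sets, and let $F'$ be constant on disjoint neighborhoods of these sets.

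Let $\mathbf h_l$ consist of $\mathbf y$ and the first $l$ answers. We show by induction that $\mathbf h_l$ is a limit in probability of histories of smooth algorithms. This is trivial for $l=0$. Assume it for $l-1$.

Replace $\Phi_l$ by its Moreau envelope with parameter $\tau'$, plus $\tau\|f\|^2$. This is a smooth program. As $\tau'\downarrow0$ the envelopes increase to $\Phi_l$, so by strong convexity the solutions converge to the solution for $\Phi_l+\tau\|f\|^2$. As $\tau\downarrow0$ the latter converges to the minimizer of least norm (see Bauschke and Combettes, 2017). We can therefore fix $\tau$ and $\tau'$ so that the answer changes by at most $\delta$, with probability at least $1-\delta$.

The map sending $\mathbf X$ to the answer of the smoothed program belongs to $C(\mathbb R^{n\times d};\mathcal H\times\mathbb R^n)$. With locally uniform convergence, this is a separable metrizable space. The map is a measurable function of $\mathbf h_{l-1}$ for the completed law, by the measurable projection theorem.

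Apply the fact above to this function. It gives a rule that selects from finitely many smooth programs and that, with probability as close to one as we wish, is locally constant at $\mathbf h_{l-1}$ and changes the answer by at most a further $\delta$. Fed with a sufficiently good approximation of $\mathbf h_{l-1}$, the rule selects the same program with probability close to one. This completes the induction. A last application of the same fact handles the output map. ■

### 5.2 Implicit Queries to a Gaussian Matrix

Consider the space $\mathbb R^{D\times k}$, of dimension $N=Dk$. In this subsection constants depend only on $t$ and $k$.

For subspaces $U\subset\mathbb R^D$ and $V\subset\mathbb R^k$, the *flat of type $(U,V)$* through $G$ is the affine space
$$\{G+\Delta:\ \Delta^\top u=0\text{ for all }u\in U,\ \ \Delta v=0\text{ for all }v\in V\}.$$
The orthogonal projection onto its direction space is $\Delta\mapsto P_{U^\perp}\Delta P_{V^\perp}$. For a flat $L$, let $\mathsf g_L$ be the probability measure on $L$ with density proportional to $e^{-|G|^2/2}$.

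A *query* is a locally Lipschitz map $G\mapsto(u(G),v(G))\in\mathbb R^D\times\mathbb R^k$ which, for every $G$, is constant on the flat of type $(\mathbb Ru(G),\mathbb Rv(G))$ through $G$.

A query partitions any flat $L$ of type $(U,V)$ into smaller flats. The one containing $G$, denoted by $L'(G)$, has type $(U+\mathbb Ru(G),\,V+\mathbb Rv(G))$. These flats need not be parallel, so the measures $\mathsf g_{L'(G)}$ need not be the conditional laws of $\mathsf g_L$. The next lemma shows that treating them as such costs only a polynomial factor.

**Lemma 6** *Let $L$ be a flat of type $(U,V)$ with $\dim U<t$, partitioned by a query. Let $m=k(t+k)$. For every Borel set $A\subset L$ on which $|G|^2\le2N$,*
$$\mathsf g_L(A)\le CN^{2m}\,\sup_{G\in L}\ \mathsf g_{L'(G)}(A).$$

**Proof** Let $\Pi_G$ be the orthogonal projection onto the direction space of $L'(G)$. Define $\Psi:L\times L\to L\times L$ by
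$$\Psi(G,G')=\big(G+\Pi_G(G'-G),\ \ G'-\Pi_G(G'-G)\big).$$
This map exchanges the $\Pi_G$-components of $G$ and $G'$, so it preserves $G+G'$ and $|G|^2+|G'|^2$. Its first component lies in $L'(G)$, where the projection is still $\Pi_G$. Hence $\Psi$ is an involution.

*Regularity.* Divide $L$ into four Borel sets, according to whether $u(G)\in U$ and whether $v(G)\in V$. On each set, $\Pi_G$ is given by a smooth, projection valued function of $(u(G),v(G))$ defined on an open set. Indeed, $P_{U+\mathbb Ru}$ is smooth in $u\notin U$, in the other case we use the constant $P_U$, and the same holds for $v$. On each piece $\Psi$ is therefore the restriction of a locally Lipschitz map, and the change of variables formula applies (Evans and Gariepy, 1992).

By Rademacher's theorem, the restriction of the query to $L$ is differentiable at almost every $G\in L$. Fix such a $G$. Write $\Pi=\Pi_G$, let $(U',V')$ be the type of $L'(G)$, and let $\dot\Pi[H]$ be the derivative of the local formula for $\Pi$ in the direction $H$.

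*The Jacobian.* Use $G$ and $G+G'$ as coordinates. The second is preserved, and the derivative of the first component of $\Psi$ with respect to the first is
$$H\longmapsto H-2\Pi H+\dot\Pi[H](G'-G).$$
The query is constant on $L'(G)$, so $\dot\Pi[H]=0$ for $H\in\operatorname{Ran}\Pi$. The derivative is thus block triangular, and it equals $-I$ on $\operatorname{Ran}\Pi$. Up to sign its determinant is $\det(I+\mathcal R)$. Here $\mathcal R$ acts on the orthogonal complement of $\operatorname{Ran}\Pi$ in the direction space of $L$, by
$$\mathcal RH=(I-\Pi)\dot\Pi[H](G'-G)=\dot\Pi[H]\Delta,\qquad\Delta=\Pi(G'-G).$$
The second equality follows by differentiating $\Pi^2=\Pi$. The same identity for $P_{U'^\perp}$, together with $\Delta=P_{U'^\perp}\Delta P_{V'^\perp}$, gives
$$\mathcal RH=P_{U'}\,\dot P_{U'^\perp}[H]\,\Delta+\Delta\,\dot P_{V'^\perp}[H].$$
All $k$ columns of this matrix lie in the sum of $U'$ and the column space of $\Delta$. That space does not depend on $H$ and has dimension at most $t+k$. Hence $\operatorname{rank}\mathcal R\le m$.

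Now $\mathcal R$ is linear in $G'-G$, and all its minors of order greater than $m$ vanish. Therefore $J_G(G')=\det(I+\mathcal R)$ is a polynomial in $G'$ of degree at most $m$, and $J_G(G)=1$.

*Conclusion.* For fixed $G$ and $G'\sim\mathsf g_L$, the first component of $\Psi(G,G')$ has law $\mathsf g_{L'(G)}$. Since $\Psi$ is an involution that preserves the Gaussian density,
$$\int_A\|J_G\|_{L^1(\mathsf g_L)}\,d\mathsf g_L(G)=(\mathsf g_L\otimes\mathsf g_L)\big(\Psi(A\times L)\big)=\int_L\mathsf g_{L'(G)}(A)\,d\mathsf g_L(G). \tag{6}$$

Polynomials of degree at most $m$ in Gaussian variables satisfy $\|J\|_{L^2}\le C\|J\|_{L^1}$, with $C$ depending only on $m$ (Janson, 1997, Chapter 5). Expand $J_G$ in the orthonormal Hermite basis of $\mathsf g_L$. There are at most $(N+1)^m$ terms, and each coefficient is at most $C\|J_G\|_{L^1}$. At the point $G$, each basis polynomial is at most $C(1+|G|)^m$ in absolute value. For $G\in A$ we obtain
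$$1=J_G(G)\le CN^{2m}\|J_G\|_{L^1(\mathsf g_L)}.$$
Inserting this in (6) proves the lemma. ■

Suppose now that $t$ queries are made in succession. Starting from $L_0=\mathbb R^{D\times k}$, the $l$-th query partitions $L_{l-1}$, and $L_l$ is the part containing $G$. The choice of the $l$-th query may depend on $G$, provided it is the same throughout $L_{l-1}$. Let $(u_l,v_l)$ be the value of the $l$-th query. We assume that these values are Borel functions of $G$.

**Theorem 7 (Implicit Queries)** *Let $G$ have independent standard Gaussian entries. Let $h\in\mathbb R^D$ be a Borel function of $G$ that is constant on each final flat $L_t$. If $D$ is large enough in terms of $t$ and $k$, then with probability at least $1-e^{-D/10}$,*
$$|Gw-h|\ \ge\ \tfrac14\sqrt D\ \operatorname{dist}\big(w,\ \operatorname{span}(v_1,\dots,v_t)\big)\qquad\text{for all }w\in\mathbb R^k. \tag{7}$$

**Proof** Let $A$ be the set where (7) fails and $|G|^2\le2N$. It is Borel, since it suffices to test rational $w$.

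Fix a final flat $L$, of type $(U,V)$. Under $\mathsf g_L$ we can write $G=G^\circ+P_{U^\perp}G'P_{V^\perp}$, with $G^\circ$ fixed and $G'$ standard Gaussian. Let $F\subset\mathbb R^D$ be the orthogonal complement of $U$, $h$ and the columns of $G^\circ$. Then $\dim F\ge D-t-1-k$, and
$$P_F(Gw-h)=P_FG'P_{V^\perp}w.$$

The least singular value of a $D'\times k'$ standard Gaussian matrix is smaller than $\sqrt{D'}-\sqrt{k'}-s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). Taking $s=\sqrt D/2$ gives $\mathsf g_L(A)\le e^{-D/8}$ for large $D$.

Apply Lemma 6 successively to the flats of levels $t-1,\dots,0$. It follows that $A$ has probability at most $(CN^{2m})^te^{-D/8}$. Finally, $|G|^2>2N$ has probability at most $e^{-N/8}$. For large $D$ the sum of the two is at most $e^{-D/10}$. ■

### 5.3 A Factor Model with a Smooth Regression Function

Let $p=t+1$ and let $\lambda>0$ be small. Put
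$$\mu_0=1,\qquad\mu_g=g\lambda\quad(g=1,\dots,t),\qquad B_0=\operatorname{diag}(\sqrt1,\dots,\sqrt p).$$
Given numbers $\sigma_j$ and vectors $\chi_j\in\mathbb R^p$, for $j=1,\dots,p$, define
$$\chi(s)=(1-s)\sum_{j=1}^p\frac{\chi_j}{\sigma_j-s},\qquad\phi=\sum_{j=1}^p\chi_j.$$
For $g=1,\dots,t$, let $B_g$ be the orthogonal projection of $\mathbb R^p$ onto $\chi(\mu_g)^\perp$. Since $\chi(1)=0$, we have $B_g\chi(\mu_g)=0$ for all $g=0,\dots,t$.

**Lemma 8** *For all small $\lambda$ there are $\sigma_j=j+1+O(\lambda)$ and $\chi_j=e_j+O(\lambda)$, where $e_j$ is the standard basis, such that*
$$\sum_{g=0}^t\frac{\mu_g}{\sigma_j-\mu_g}B_g^2\chi_j=\chi_j,\qquad j=1,\dots,p. \tag{8}$$
*For this choice, $c\le|\chi(s)|\le C$ on $[0,t\lambda]$. Moreover, every subspace $Q\subset\mathbb R^p$ of dimension at most $t$ satisfies*
$$\max_{0\le g\le t}\operatorname{dist}(\chi(g\lambda),Q)\ge c\lambda^t. \tag{9}$$

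**Proof** Add to (8) the equations $|\chi_j|^2=1$. The system is smooth in $\lambda$ and in the unknowns near the point $\lambda=0$, $\sigma_j=j+1$, $\chi_j=e_j$, because $\chi(0)\ne0$ there.

At $\lambda=0$ the terms with $g\ge1$ vanish. The system becomes $B_0^2\chi_j=(\sigma_j-1)\chi_j$ and $|\chi_j|^2=1$, which this point solves. The derivative in the unknowns is invertible, since the eigenvalues of $B_0^2$ are simple. The implicit function theorem gives the solution, and the bounds on $|\chi(s)|$ follow.

Let $b$ be a unit vector orthogonal to $Q$. Then
$$\langle b,\chi(s)\rangle=\frac{(1-s)\,\pi(s)}{\prod_j(\sigma_j-s)},\qquad\pi(s)=\sum_j\langle b,\chi_j\rangle\prod_{i\ne j}(\sigma_i-s).$$
The polynomial $\pi$ has degree at most $t$, and $\max_j|\pi(\sigma_j)|\ge c\max_j|\langle b,\chi_j\rangle|\ge c$. Lagrange interpolation at $0,\lambda,\dots,t\lambda$ gives $|\pi(\sigma_j)|\le C\lambda^{-t}\max_g|\pi(g\lambda)|$. Hence $\max_g|\langle b,\chi(g\lambda)\rangle|\ge c\lambda^t$, which implies (9). ■

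Split $\mathbb R^d$ into blocks of dimensions $D_0,\dots,D_t\ge p$. Let $O=(O_0,\dots,O_t)$, where $O_g\in\mathbb R^{D_g\times p}$ has orthonormal columns. Let $\Lambda$ be the diagonal matrix equal to $\mu_g$ on block $g$, and let $\Theta\in\mathbb R^{d\times p}$ have blocks $\Theta_g=\sqrt{\mu_g}\,O_gB_g$.

For independent standard Gaussian vectors $\zeta\in\mathbb R^p$ and $\epsilon\in\mathbb R^d$, set
$$x=\Theta\zeta+\Lambda^{1/2}\epsilon,\qquad y=\langle\phi,\zeta\rangle. \tag{10}$$
The covariance of $x$ is $\Sigma=\Lambda+\Theta\Theta^\top$, and $\|\Sigma\|\le C$. The regression function is $\langle f^O,x\rangle$, where $f^O=\Sigma^{-1}\Theta\phi$.

**Lemma 9** *The $p$ largest eigenvalues of $\Sigma$ are $\sigma_1,\dots,\sigma_p$. The vector $f^O$ lies in the span of the corresponding eigenvectors, and $|f^O|\le C$. Its blocks satisfy*
$$\sqrt{\mu_g}\,f^O_g=O_gB_g\chi(0),\qquad g=0,\dots,t. \tag{11}$$

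**Proof** Let $\psi_j=(\sigma_j-\Lambda)^{-1}\Theta\chi_j$. By (8), $\Theta^\top\psi_j=\chi_j$. Hence $\psi_j\neq0$ and
$$\Sigma\psi_j=\Lambda\psi_j+\Theta\chi_j=\sigma_j\psi_j.$$
These $p$ distinct eigenvalues exceed $\|\Lambda\|=1$. Since $\Sigma-\Lambda$ has rank $p$, they are the largest ones.

Block $g$ of $\sum_j(\sigma_j-1)\psi_j$ equals
$$\Theta_g\sum_j\frac{\sigma_j-1}{\sigma_j-\mu_g}\chi_j=\Theta_g\big(\phi-\chi(\mu_g)\big)=\Theta_g\phi.$$
Thus $\Theta\phi=\sum_j(\sigma_j-1)\psi_j$. It follows that $f^O=\sum_j(1-\sigma_j^{-1})\psi_j$, which has bounded norm. Finally,
$$\Lambda f^O=\Theta\big(\phi-\Theta^\top f^O\big)=\Theta\sum_j\sigma_j^{-1}\chi_j=\Theta\chi(0),$$
and this is (11). ■

### 5.4 Proof of the Lower Bound

From now on,
$$\lambda=n^{-\frac1{2t+1-2a+\gamma}},\qquad D_1=\dots=D_t=\lceil\lambda^{-\gamma}\rceil,\qquad D_0=\lceil10(3p^3+2)\log n\rceil.$$
With these choices,
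$$\lambda^{2t}=\varepsilon_n(t),\qquad\frac1n\le\lambda^{2t+1-2a}\le\frac{D_g}n\quad(g\ge1). \tag{12}$$
When $\Lambda^a$ is applied to a vector of $\ell^2$, we first project the vector onto $\mathbb R^d$.

**Theorem 10 (Gaussian Model)** *Let $O_0,\dots,O_t$ be independent and uniformly distributed. Given $O$, let the training set consist of $n$ independent copies of (10). There is $c_1>0$ such that, for large $n$, the output $\hat f$ of every smooth $t$-stage algorithm satisfies*
$$|\Lambda^a(\hat f-f^O)|\ge c_1\lambda^t$$
*with probability at least $1-Cn^{-3/2}$.*

**Proof** Let $Z\in\mathbb R^{n\times p}$ have rows $\zeta_i$. Then $\mathbf y=Z\phi$, and block $g$ of the input matrix is
$$\mathbf X_g=\sqrt{\mu_g}\,\big(ZB_gO_g^\top+E_g\big), \tag{13}$$
where the $E_g$ are independent standard Gaussian matrices.

*Step 1: Gaussian loadings.* Generate $O_g$ from the Gram–Schmidt decomposition $\Gamma_g=O_gR_g$ of a standard Gaussian $D_g\times p$ matrix. By Bartlett's decomposition (Muirhead, 1982), the triangular factor $R_g$ is independent of $O_g$ and has independent entries. Those above the diagonal are standard Gaussian. The $i$-th diagonal entry is the norm of a standard Gaussian vector of dimension $D_g-i+1$. By Stirling's formula, its density is bounded below by a constant within distance one of $\sqrt{D_g}$.

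Let $\mathcal B$ be the event that, for every $g$, all entries of $R_g-\sqrt{D_g}\,I$ are at most $n^{-2}$ in absolute value. It is independent of $O$. For large $n$,
$$\mathrm P[\mathcal B]\ge n^{-3p^3},\qquad\text{and}\qquad\big|\Gamma_g/\sqrt{D_g}-O_g\big|\le Cn^{-2}\ \text{ on }\mathcal B. \tag{14}$$

Consider the modified model in which $O_g$ is replaced by $\Gamma_g/\sqrt{D_g}$ in (13). Given loadings in $\mathcal B$, the Kullback–Leibler divergence between the two laws of $(Z,\mathbf X)$ is
$$\frac12\sum_g\mathbb E\big|ZB_g\big(\Gamma_g/\sqrt{D_g}-O_g\big)^\top\big|^2\le Cn^{-3}.$$
By Pinsker's inequality, it suffices to prove the theorem in the modified model conditioned on $\mathcal B$.

*Step 2: programs are queries.* We work in the modified model, at first without conditioning. Let $\alpha_l$ be the dual variable in (5) for the $l$-th program, and put
$$Q=\operatorname{span}\big(Z^\top\alpha_1,\dots,Z^\top\alpha_t\big)\subset\mathbb R^p.$$

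Fix $g$. Let $\bar Z=Z(Z^\top Z)^{-1/2}$, $W_g=E_g^\top\bar Z$ and $E_g^\perp=E_g-\bar ZW_g^\top$. Then
$$\mathbf X_g=\sqrt{\mu_g}\,\big(ZM_g^\top G_g^\top+E_g^\perp\big),\qquad G_g=[\,\Gamma_g\ \ W_g\,],\qquad M_g=\begin{pmatrix}B_g/\sqrt{D_g}\\ (Z^\top Z)^{-1/2}\end{pmatrix}.$$
Condition on $Z$, on $E_g^\perp$ and on all the other blocks. This fixes $\mathbf y$, and $G_g$ is still a standard Gaussian $D_g\times2p$ matrix.

Consider a smooth program with solution $f$ and dual variable $\alpha$. Let $u=f_g$ be block $g$ of $f$, and let $v=M_gZ^\top\alpha$. Both are locally Lipschitz in $G_g$.

Replace $G_g$ by $G_g+\Delta$, keeping $f$ and $\alpha$ fixed. Then $\mathbf Xf$ changes by $\sqrt{\mu_g}\,ZM_g^\top\Delta^\top u$, and block $g$ of $\mathbf X^\top\alpha$ changes by $\sqrt{\mu_g}\,\Delta v$. If $\Delta^\top u=0$ and $\Delta v=0$, equation (5) still holds. In that case the answer, the dual variable and $(u,v)$ are all unchanged. Hence $(u,v)$ is a query.

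By induction, the first $l$ answers are constant on the flat $L_l$. So the next program is constant on $L_l$, and $h=\sqrt{\mu_g}\,\hat f_g$ is constant on $L_t$. Theorem 7 therefore applies, with $\operatorname{span}(v_1,\dots,v_t)=M_gQ$. We use it with $w=(B_g\chi(0)/\sqrt{D_g},\,0)$. Except with probability $e^{-D_g/10}$,
$$\min_{q\in Q}\Big\{|B_g(\chi(0)-q)|^2+D_g\big|(Z^\top Z)^{-1/2}q\big|^2\Big\}\le16\,\Big|\frac{\Gamma_gB_g\chi(0)}{\sqrt{D_g}}-\sqrt{\mu_g}\,\hat f_g\Big|^2. \tag{15}$$

For large $n$ we have $D_g\ge D_0$ for all $g$. By (14) and the choice of $D_0$, conditionally on $\mathcal B$, inequality (15) holds for all $g$ with probability at least $1-pn^{-2}$. Also, $Z^\top Z\preceq2nI$ with probability at least $1-e^{-cn}$, independently of $\mathcal B$.

*Step 3: the subspace $Q$ is too small.* Suppose that all these events occur and that $|\Lambda^a(\hat f-f^O)|<c_1\lambda^t$. By (11), (14) and (12), for large $n$, the norm on the right side of (15) is at most
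$$c_1\mu_g^{1/2-a}\lambda^t+Cn^{-2}\le2c_1\mu_g^{1/2-a}\lambda^t.$$
So for each $g$ there is $q_g\in Q$ with
$$|B_g(\chi(0)-q_g)|^2+\frac{D_g}{2n}|q_g|^2\le64\,c_1^2\,\mu_g^{1-2a}\lambda^{2t}. \tag{16}$$

Take $g=0$. Since $B_0\succeq I$, we get $\operatorname{dist}(\chi(0),Q)\le8c_1\lambda^t$.

Now take $g\ge1$. The first term of (16) shows that
$$\chi(0)-q_g=\theta_g\,\chi(\mu_g)+\delta_g,\qquad|\delta_g|\le8c_1\lambda^t,$$
for some scalar $\theta_g$. The second term, together with (12), gives $|q_g|^2\le128\,t\,c_1^2$. If $c_1$ is small, then $|q_g|+|\delta_g|\le|\chi(0)|/2$. Hence $|\theta_g|\ge c$, with $c$ independent of $c_1$, and
$$\operatorname{dist}(\chi(\mu_g),Q)\le\frac{16c_1\lambda^t}{|\theta_g|}\le Cc_1\lambda^t.$$
Since $\dim Q\le t$, these bounds contradict (9) when $c_1$ is small enough. ■

It remains to make the inputs and the outputs bounded.

**Proof [Theorem 2]** In model (10), the noise $\xi=y-\langle f^O,x\rangle$ is a centered Gaussian variable of bounded variance, independent of $x$. Let $\omega=(C_1\log n)^{-1/(2\gamma)}$, and let $\rho_O$ be the law of
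$$\bar x=\omega x\,\mathbf 1\{\omega|x|\le1\},\qquad\bar y=\beta\omega^{2r-1}\Big(\langle f^O,\bar x\rangle+\omega\xi\,\mathbf 1\{\omega|\xi|\le1\}\Big).$$
Here $C_1$ is a large constant and $\beta>0$ is a small one.

We check that $\rho_O\in\mathcal M(r,R,\gamma)$ for every $O$. Clearly $|\bar x|\le1$ and $|\bar y|\le\beta(|f^O|+1)\le1$. The regression function is $f_\rho=\beta\omega^{2r-1}f^O$.

We have $\operatorname{tr}\Sigma\le C\log n$, $\|\Sigma\|\le C$ and $\omega^{-2}\ge C_1\log n$. By Gaussian concentration, for $C_1$ large, the probability that either truncation is active is at most $n^{-3}$. The Cauchy–Schwarz inequality then gives, on $\mathbb R^d$,
$$\tfrac12\omega^2\Sigma\preceq T\preceq\omega^2\Sigma. \tag{17}$$

The law of $\bar x$ is invariant under the reflection along any eigenvector of $\Sigma$. Hence every eigenvector of $\Sigma$ is an eigenvector of $T$. The relative error in (17) is in fact $O(n^{-3/2})$, so the first $p$ eigenvectors of the two operators coincide. By Lemma 9, $f_\rho$ lies in their span, and their eigenvalues for $T$ are at least $\omega^2/2$. Therefore
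$$\|T^{1/2-r}f_\rho\|\le C\beta\le R.$$

Since $\Sigma-\Lambda$ has rank $p$, eigenvalue interlacing gives
$$\operatorname{tr}T^\gamma\le\omega^{2\gamma}\big(\operatorname{tr}\Lambda^\gamma+p\|\Sigma\|^\gamma\big)\le C\omega^{2\gamma}\log n\le1.$$
The capacity condition follows, because $\sigma/(\sigma+s)\le(\sigma/s)^\gamma$ for all $\sigma\ge0$ and $s>0$.

Now take a $t$-stage algorithm and fix its seed. Draw $O$ uniformly, and draw the training set from $\rho_O$. Put $\hat f=f_{\mathbf z}/(\beta\omega^{2r-1})$. By Lemma 5, some smooth algorithm has output within $c_1\lambda^t/2$ of $\hat f$, except with probability $n^{-2}$.

Except with probability $n^{-2}$, no example is truncated. In that case $(\bar x_i,\bar y_i)=(\omega x_i,\beta\omega^{2r}y_i)$ for all $i$. A smooth algorithm composed with this rescaling is again smooth. Theorem 10 therefore shows that, for large $n$,
$$|\Lambda^a(\hat f-f^O)|\ge c_1\lambda^t/2 \tag{18}$$
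with probability at least $1-1/n$. This holds for almost every seed. By averaging, there is a fixed $O$ for which (18) has probability at least $1-1/n$.

By (17), $T\succeq\frac12\omega^2\Lambda$. The function $s\mapsto s^{2a}$ is operator monotone, so (18) implies
$$\|T^a(f_{\mathbf z}-f_\rho)\|^2\ge c\,\omega^{4a+4r-2}\lambda^{2t}\ge c\,\omega^{4r}\varepsilon_n(t).$$
This is (4). ■

**Remark 11** *For $a=1/2$, the lower bound on $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)$ also holds when the output is an arbitrary function on $X$, jointly measurable in the history and the point.*

To see this, clip the output to $[-1,1]$, which does not increase the error. On $\mathbb R^d$ define $F(x)=f_{\mathbf z}(\omega x)/(\beta\omega^{2r})$ if $\omega|x|\le1$, and $F(x)=0$ otherwise. Let $\hat f$ be the projection of $F$ onto the linear functions in $L^2(N(0,\Lambda))$. It is computed without knowledge of $O$, so (18) applies to it. The density of $N(0,\Lambda)$ with respect to $N(0,\Sigma)$ is at most $\det(I+\sum_gB_g^2)^{1/2}\le C$. Hence
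$$|\Lambda^{1/2}(\hat f-f^O)|^2\le C\omega^{-4r}\big(\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\big)+Cn^{-3/2},$$
and the last term is negligible by (12).

### 5.5 Proof of the Upper Bound

**Proof [Proposition 3]** Since $\|T\|\le1$, the classes decrease as $r$ grows. We may thus assume that $r=\nu+\frac12-a$, so that $\lambda^{-\gamma}/n=\lambda^{2r}$. Let $T_{\mathbf x}$ be the empirical covariance operator, and put
$$A=T_{\mathbf x}+\lambda,\qquad B=T+\lambda,\qquad\Xi=\frac1n\sum_{i=1}^n(y_i-f_\rho(x_i))K_{x_i}.$$
Solving the recursion (3) gives
$$f_t-f_\rho=-\lambda^tA^{-t}f_\rho+\sum_{j=1}^t\lambda^{j-1}A^{-j}\Xi. \tag{19}$$

By (1), both $\|B^{-1/2}\Xi\|$ and $\|B^{-1/2}(B-A)\|_{HS}$ have second moment at most $\lambda^{2r}$. With probability at least $1-\eta$ both are therefore at most $C\lambda^r$, where constants may now depend on $\eta$.

Following Guo et al. (2017), we use the identity
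$$BA^{-1}=I+(B-A)B^{-1}+(B-A)B^{-1}(B-A)A^{-1}.$$
Since $r\ge1/2$, it gives $\|BA^{-1}\|\le C$. By the Cordes inequality, $\|B^sA^{-s}\|\le C$ for $0\le s\le1$.

After applying $T^a$, each term of the sum in (19) has norm at most
$$C\lambda^{j-1}\|A^{a+1/2-j}\|\,\lambda^r\le C\lambda^\nu.$$

The first term contributes at most $C\lambda^t\|A^{a-t}T^s\|$, where $s=r-\frac12$. Note that $a+s=\nu\le t$. If $s\le1$, this is at most $C\lambda^t\|A^{a+s-t}\|\le C\lambda^\nu$.

If $s>1$, write $T^s=T_{\mathbf x}^s+(T^s-T_{\mathbf x}^s)$. The first part contributes at most $C\lambda^\nu$. Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert–Schmidt norm, with the same constant (Birman and Solomyak, 2003). Hence $\|T^s-T_{\mathbf x}^s\|\le s\|T-T_{\mathbf x}\|_{HS}\le C\lambda^r$, and the second part contributes at most $C\lambda^{a+r}\le C\lambda^\nu$. ■

**Proof [Corollary 4]** Let $\nu=r-\frac12+a$. No algorithm has a better rate than $\varepsilon_n(\nu)$, by the following standard construction. Put $\lambda=n^{-1/(2r+\gamma)}$ and $D=\lfloor\lambda^{-\gamma}\rfloor$. Let the input be uniform on the $D$ points $\sqrt{\lambda D}\,e_j$, with outputs in $\{-1,1\}$ of conditional means $\pm c\lambda^r$. These $2^D$ distributions belong to $\mathcal M(r,R,\gamma)$, and Assouad's lemma (Tsybakov, 2009) gives an error of order $\lambda^{2\nu}=\varepsilon_n(\nu)$.

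If $t\ge\nu$, Proposition 3 shows that this rate is attained. If $t<\nu$, the ratio of the right side of (4) to $\varepsilon_n(\nu)$ tends to infinity, so it is not. ■

## 6. Conclusions

Qualification was introduced as a property of linear filters. We have shown that, in the worst case over bounded kernels, it is also a measure of complexity for convex regularization. An algorithm that accesses the inputs only through a fixed number $t$ of convex programs can exploit regularity up to order $t$ and, apart from logarithms, no further. Among such algorithms, iterated Tikhonov regularization is optimal up to a logarithmic factor.

Several questions remain open. We do not know whether the logarithmic factor in (4) can be removed. Our constants depend on $t$, so the results do not describe a number of programs that grows with $n$. It would also be interesting to prove similar bounds for the usual kernels on $\mathbb R^d$ when the answers have finite precision.
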